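# A Short Proof of the Equivalence of the 2ν-SVM and the 2C-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2C-SVM and the 2ν-SVM are two ways of training a support vector machine (SVM) when the two kinds of error have different costs. Davenport determined the values of ν for which the 2ν-SVM is infeasible, trivial, or equivalent to a 2C-SVM, and identified the boundaries between these ranges as limits in C. We give a short, self-contained proof of the whole theorem. Moving weight between two points of the same class yields one inequality, which supplies an explicit value of C and shows that the two solution sets coincide. The proof needs no multiplier or duality theorem, no subgradients, and no continuity in C.

## 1 Introduction

A missed detection and a false alarm are seldom equally harmful. An SVM can reflect this by weighting the classes differently, which leads to the 2C-SVM [1] or the 2ν-SVM [2], depending on how the regularization is parameterized. Anyone tuning these methods needs to know which settings of one reproduce the other. Davenport [3, Theorem 3] answered this question, extending a theorem of Chang and Lin [4] for the unweighted problems. The correspondence is also treated in [5, 6].

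The proof in [3] follows the solution of the 2C-SVM as $C$ varies. It uses two systems of Karush–Kuhn–Tucker (KKT) conditions, two theorems that transfer solutions between the problems, and a case analysis of the situation where the objective vanishes. It also takes three results from [4] without reproving them, among them the continuity and monotonicity in $C$ of the rescaled sum of the dual variables.

Pinsky [7, Proposition 4] recently explained the unweighted correspondence through the convexity of an optimal value function and its Legendre transform. To reach the full theorem by that route, one needs a finite subgradient even at the largest feasible $\nu$, and convexity alone does not provide one (see Section 5). One must also show that the matching value of $C$ admits no additional solutions.

Our proof fixes $\nu$ and writes down $C$. A single inequality gives the positivity of $C$ and both inclusions between the solution sets, and it treats the largest feasible $\nu$ like any other value. The limits in $C$ come from comparison with two fixed points.

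The contribution is this argument, whose ingredients have earlier sources. The exchange step is the one behind Gibbs' lemma in resource allocation (see [8]), and the summation that follows it is familiar from the Neyman–Pearson lemma. Threshold forms of the optimality conditions are used in SVM solvers [4, 9], and in [4] the margin parameter $\rho$ is computed by averaging one threshold per class. The reciprocal relation between $C$ and $\rho$ goes back to [10]. Crisp and Burges [11] described trivial solutions through the overlap of reduced convex hulls, and our Proposition 2 is a version of that description.

Sections 2 and 3 set up the problems, and Section 4 records two elementary properties of the 2ν-SVM. Section 5 states the theorem, Section 6 concludes, and Section 7 contains the proof. None of the cited results is used in the proofs.

## 2 Review of Support Vector Machines

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be training data with $y_i\in\{+1,-1\}$. Let $k(\mathbf x,\mathbf x')=\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle$ be a kernel, where $\Phi$ maps into a real Hilbert space. The kernel matrix may be singular. For $\boldsymbol\alpha\in\mathbb R^n$ put

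$$
s(\boldsymbol\alpha)=\sum_{i=1}^n\alpha_i,\qquad
\mathbf w(\boldsymbol\alpha)=\sum_{i=1}^n\alpha_iy_i\Phi(\mathbf x_i),
$$

$$
q(\boldsymbol\alpha)=\frac12\|\mathbf w(\boldsymbol\alpha)\|^2=\frac12\sum_{i,j=1}^n\alpha_i\alpha_jy_iy_jk(\mathbf x_i,\mathbf x_j).
$$

We call $\alpha_i$ the *weight* of point $i$. In dual form, the $C$-SVM [12] trades $q$ against the total weight $s$, whereas the ν-SVM [10] minimizes $q$ under a lower bound on $s$. In both, $\mathbf w(\boldsymbol\alpha)$ is the normal vector of the classifier. A solution is *trivial* if $\mathbf w(\boldsymbol\alpha)=\mathbf 0$.

## 3 Cost-Sensitive SVMs

Fix $\gamma\in[0,1]$. Let $I_\pm=\{i:y_i=\pm1\}$ and $n_\pm=|I_\pm|$. Set $u_i=\gamma/n$ for $i\in I_+$ and $u_i=(1-\gamma)/n$ for $i\in I_-$, and define

$$
A=\Big\{\boldsymbol\alpha\in\mathbb R^n:\ 0\le\alpha_i\le u_i\text{ for all }i,\quad \sum_{i=1}^n\alpha_iy_i=0\Big\}.
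$$

For $C>0$ and $\nu\ge0$, the dual problems of the 2C-SVM and the 2ν-SVM are

$$
(D_{2C})\qquad \min\ q(\boldsymbol\alpha)-s(\boldsymbol\alpha)\quad\text{subject to}\quad \boldsymbol\alpha/(Cn)\in A,
$$

$$
(D_{2\nu})\qquad \min\ q(\boldsymbol\alpha)\quad\text{subject to}\quad \boldsymbol\alpha\in A,\quad s(\boldsymbol\alpha)\ge\nu .
$$

As in [3, 4], we rescale the first problem. With $t=1/(Cn)$, its objective at $Cn\boldsymbol\alpha$ equals $(Cn)^2\big(q(\boldsymbol\alpha)-t\,s(\boldsymbol\alpha)\big)$. Its solutions are therefore exactly $Cn$ times the solutions of

$$
(D'_t)\qquad \min\ q(\boldsymbol\alpha)-t\,s(\boldsymbol\alpha)\quad\text{subject to}\quad \boldsymbol\alpha\in A .
$$

Throughout, "solution" means optimal solution. The set $A$ is compact and contains $\mathbf 0$, so $(D'_t)$ always has a solution, and $(D_{2\nu})$ has one whenever it is feasible.

## 4 Properties of the 2ν-SVM

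We begin with the feasibility criterion of [3, Proposition 1].

**Proposition 1.** *Let $\nu_{\max}=\frac2n\min(\gamma n_+,(1-\gamma)n_-)$. Then $s(A)=[0,\nu_{\max}]$ and $\nu_{\max}\le\frac12$. In particular, $(D_{2\nu})$ is feasible exactly when $\nu\le\nu_{\max}$.*

*Proof.* Under the bounds $0\le\alpha_i\le u_i$, the total weights of the two classes range independently over $[0,\gamma n_+/n]$ and $[0,(1-\gamma)n_-/n]$. The remaining constraint in $A$ says that these totals agree, that is,

$$
\sum_{i\in I_+}\alpha_i=\sum_{i\in I_-}\alpha_i=\frac{s(\boldsymbol\alpha)}2. \tag{1}
$$

Hence $s(A)=[0,\nu_{\max}]$. The minimum of $\gamma n_+$ and $(1-\gamma)n_-$ is at most their average with coefficients $1-\gamma$ and $\gamma$, which is $\gamma(1-\gamma)n\le n/4$. □

**Proposition 2.** *Let $\nu_0=\max\{s(\boldsymbol\alpha):\boldsymbol\alpha\in A,\ q(\boldsymbol\alpha)=0\}$. For $0\le\nu\le\nu_0$, the optimal value of $(D_{2\nu})$ is zero and every solution is trivial. For $\nu_0<\nu\le\nu_{\max}$, the optimal value is positive.*

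*Proof.* The maximum is over a compact set containing $\mathbf 0$, so it exists and lies in $[0,\nu_{\max}]$. By its definition, $(D_{2\nu})$ has a feasible point with $q=0$ exactly when $\nu\le\nu_0$. The claims follow because $q=\frac12\|\mathbf w\|^2$ and the optimal value is attained. □

## 5 Relationship between the Two Formulations

The following is Theorem 3 of [3].

**Theorem 1.** *Fix $\gamma\in[0,1]$, and for each $C>0$ choose any solution $\boldsymbol\alpha^C$ of $(D_{2C})$. The limits*

$$
\nu_*=\lim_{C\to\infty}\frac{s(\boldsymbol\alpha^C)}{Cn},\qquad
\nu^*=\lim_{C\to0}\frac{s(\boldsymbol\alpha^C)}{Cn}
$$

*exist, do not depend on the choices, and satisfy $0\le\nu_*\le\nu^*=\nu_{\max}\le\frac12$. Moreover:*

1. *If $\nu>\nu^*$, then $(D_{2\nu})$ is infeasible.*
2. *If $\nu_*<\nu\le\nu^*$, then $(D_{2\nu})$ has positive optimal value, and there is a $C>0$ such that $\boldsymbol\alpha$ solves $(D_{2C})$ if and only if $\boldsymbol\alpha/(Cn)$ solves $(D_{2\nu})$.*
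3. *If $0\le\nu\le\nu_*$, then $(D_{2\nu})$ is feasible, its optimal value is zero, and its solutions are trivial.*

**Remark.** The proof gives a formula for $C$ in part 2. If $\mathbf a$ is any solution of $(D_{2\nu})$, one can take

$$
C=\frac{2}{n(r_++r_-)},\qquad
r_\pm=\max_{i\in I_\pm,\ a_i>0}\ \sum_{j=1}^n a_jy_iy_jk(\mathbf x_i,\mathbf x_j).
$$

**Remark.** Part 2 does not follow from convexity and compactness alone. Replace $A$ by the disc $\{(p,s):(p-1)^2+s^2\le1\}$ and take $q=p^2/2$. The constraint $s\ge1$ leaves only the point $(1,1)$, where $q>0$. This point minimizes $q-ts$ for no $t$, since along the boundary curve $(1-\sin\theta,\cos\theta)$ the derivative of $q-ts$ at $\theta=0$ is $-1$. Any proof must therefore use more about $A$. Ours uses the box constraints, in Lemma 1.

## 6 Conclusion

The three ranges of $\nu$ are separated by two numbers that can be defined without reference to $C$: the largest possible total weight, and the largest total weight with zero normal vector. Between them, a matching $C$ is determined by one threshold in each class. The theorem can thus be proved without studying the regularity of the solution path or of the optimal value. Singular kernel matrices, multiple solutions, empty classes and the values $\gamma\in\{0,1\}$ need no separate treatment.

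## 7 Proof of the Theorem

The equivalence rests on the following inequality.

**Lemma 1.** *Let $0<\nu\le\nu_{\max}$, and let $\mathbf a$ minimize $q$ on $\{\boldsymbol\alpha\in A:s(\boldsymbol\alpha)=\nu\}$. There is a real number $\rho$ such that*

$$
q(\boldsymbol\alpha)-q(\mathbf a)\ \ge\ \rho\,\big(s(\boldsymbol\alpha)-\nu\big)+q(\boldsymbol\alpha-\mathbf a)\qquad\text{for all }\boldsymbol\alpha\in A. \tag{2}
$$

*Proof.* Let $\mathbf g=\nabla q(\mathbf a)$. Since $q$ is a quadratic form,

$$
q(\boldsymbol\alpha)-q(\mathbf a)=\sum_{i=1}^n g_i(\alpha_i-a_i)+q(\boldsymbol\alpha-\mathbf a). \tag{3}
$$

By (1), some $j\in I_+$ has $a_j>0$. Choose such a $j$ with $g_j$ largest, and put $r_+=g_j$. Now let $i\in I_+$.

- If $g_i>r_+$, then $a_i=0$, by the choice of $j$.
- If $g_i<r_+$, then $a_i=u_i$. Otherwise, moving a small weight $\varepsilon>0$ from $j$ to $i$ would preserve all the constraints and change $q$ by $\varepsilon(g_i-g_j)+O(\varepsilon^2)<0$.

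Thus $(g_i-r_+)(\alpha_i-a_i)\ge0$ for every $i\in I_+$ and $\boldsymbol\alpha\in A$. Summing and using (1), we get

$$
\sum_{i\in I_+}g_i(\alpha_i-a_i)\ \ge\ r_+\,\frac{s(\boldsymbol\alpha)-\nu}{2}.
$$

The same argument applies to $I_-$, with a threshold $r_-$. Inserting both bounds in (3) gives (2) with $\rho=(r_++r_-)/2$. □

*Proof of Theorem 1.* By Propositions 1 and 2, it suffices to find a matching $C$ for each $\nu\in(\nu_0,\nu_{\max}]$, and to show that $\nu^*=\nu_{\max}$ and $\nu_*=\nu_0$.

*The matching $C$.* Let $\nu_0<\nu\le\nu_{\max}$. The set $\{\boldsymbol\alpha\in A:s(\boldsymbol\alpha)=\nu\}$ is compact and, by Proposition 1, nonempty. Take $\mathbf a$ and $\rho$ as in Lemma 1. Since $\nu>\nu_0$, we have $q(\mathbf a)>0$. Setting $\boldsymbol\alpha=\mathbf 0$ in (2) gives $\rho\nu\ge2q(\mathbf a)$, so $\rho>0$. We claim that $(D_{2\nu})$ and $(D'_\rho)$ both have the solution set

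$$
S=\{\boldsymbol\alpha\in A:\ s(\boldsymbol\alpha)=\nu,\ q(\boldsymbol\alpha)=q(\mathbf a)\}.
$$

By (2), $\mathbf a$ solves both problems, and hence so does every point of $S$. Conversely:

- If $\boldsymbol\alpha$ solves $(D_{2\nu})$, then $0=q(\boldsymbol\alpha)-q(\mathbf a)\ge\rho(s(\boldsymbol\alpha)-\nu)\ge0$, so $\boldsymbol\alpha\in S$.
- If $\boldsymbol\alpha$ solves $(D'_\rho)$, then $q(\boldsymbol\alpha)-q(\mathbf a)=\rho(s(\boldsymbol\alpha)-\nu)$. Now (2) forces $q(\boldsymbol\alpha-\mathbf a)=0$, that is, $\mathbf w(\boldsymbol\alpha)=\mathbf w(\mathbf a)$. Hence $q(\boldsymbol\alpha)=q(\mathbf a)$, and then $s(\boldsymbol\alpha)=\nu$, so $\boldsymbol\alpha\in S$.

By the rescaling in Section 3, $C=1/(\rho n)$ has the required property.

*The limits.* For $t=1/(Cn)$, the point $\boldsymbol\alpha_t=\boldsymbol\alpha^C/(Cn)$ solves $(D'_t)$. Therefore

$$
0\le q(\boldsymbol\alpha_t)\le q(\boldsymbol\beta)+t\,\big(s(\boldsymbol\alpha_t)-s(\boldsymbol\beta)\big)\qquad\text{for all }\boldsymbol\beta\in A. \tag{4}
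$$

First take $\boldsymbol\beta$ with $s(\boldsymbol\beta)=\nu_{\max}$. Then $\nu_{\max}-q(\boldsymbol\beta)/t\le s(\boldsymbol\alpha_t)\le\nu_{\max}$, and letting $t\to\infty$ gives $\nu^*=\nu_{\max}$.

Next take $\boldsymbol\beta$ with $q(\boldsymbol\beta)=0$ and $s(\boldsymbol\beta)=\nu_0$. Then (4) gives $s(\boldsymbol\alpha_t)\ge\nu_0$ and $q(\boldsymbol\alpha_t)\le t\,\nu_{\max}$. Every limit point of $\boldsymbol\alpha_t$ as $t\to0$ thus has $q=0$ and $s\ge\nu_0$, and so has $s=\nu_0$ by the definition of $\nu_0$. Since $A$ is compact, $s(\boldsymbol\alpha_t)\to\nu_0$. Hence $\nu_*=\nu_0$. □
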